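# The Shortest Path Problem with Crossing Costs and Overlapping Regions: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shortest path problem with crossing costs in which every visit to a region incurs a non-negative fee determined by its entry and exit nodes. Solutions are walks, and hence paths if the digraph is acyclic. The problem was known to be polynomial if the regions are disjoint, if they form a laminar family, or if each arc lies in a bounded number of them.

We associate with each arc an *overlap graph* on the regions containing it, and classify all restrictions on these graphs that are closed under taking subgraphs. If some caterpillar is excluded, the problem is polynomial; this contains the three known cases. If all caterpillars are allowed but some complete bipartite graph is excluded, it is quasi-polynomial, and not polynomial under the Exponential Time Hypothesis (ETH). Otherwise it is NP-hard. Under ETH, the exponents of both running times are optimal up to constant factors.

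## 1 Introduction

This paper concerns the shortest path problem with crossing costs (SPPCC) of Blanco, Borndörfer, Hoàng, Kaier, Schlechte and Schlobach [2]. A route through a digraph pays for the arcs it uses, and also for crossing certain sets of arcs, called regions. In the variant **SPPCC/L/G**, each crossing costs an amount proportional to the distance between the nodes at which the route enters and leaves the region. The variant models great-circle overflight charges, with airspaces as regions.

The Two-Layer-Dijkstra Algorithm solves this problem in polynomial time for pairwise disjoint regions [2, Theorem 1]. Separate arguments cover laminar families [2, Theorem 3] and families with at most two regions per arc [2, Proposition 2], and the latter extends to any fixed number of regions per arc. For arbitrary families the problem is NP-hard [2, Theorem 4]. Later work studies cost projection methods [3] and fees that are concave in the number of visits to disjoint regions [5]. We know of no further tractable classes of overlapping regions. For the closely related problem of paths avoiding forbidden pairs, Kolman and Pangrác [11] and Kováč [12] determined the complexity when some of the three relative positions of two pairs (disjoint, nested, halving) are ruled out.

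The known results leave open even the case of a laminar family with one additional region. We settle a much more general question. The *overlap graph* of an arc has the regions containing that arc as vertices, and joins two of them if neither contains the other. With |I| denoting the input size, our contributions are the following.

- For arbitrary digraphs and arbitrary non-negative entry–exit fees, with walks as solutions:
  1. The *Segment-Dijkstra Algorithm*, which is exact for every family of regions. It runs in time |I|^{O(θ+1)}, where θ is an efficiently computable parameter that we call *thickness*.
  2. A proof that θ < f if some caterpillar on f vertices is a subgraph of no overlap graph.
  3. A proof that θ = O(q log |I|) if K_{q,q} is a subgraph of no overlap graph.
- For acyclic digraphs, with distances measured on a line:
  1. NP-hardness when all overlap graphs are bipartite.
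  2. An ETH lower bound excluding time |I|^{o(log |I|)} when all overlap graphs are subgraphs of caterpillars.
  3. An ETH lower bound showing that the exponent O(f) is optimal up to a constant factor.

Under ETH, the polynomial case therefore cannot be extended to any further subgraph-closed restriction on overlap graphs. The improvement over [2] lies in the range of instances. For disjoint regions, the Two-Layer-Dijkstra Algorithm remains the faster method.

Several ingredients come from earlier work. Remembering entry nodes is the idea of [2, Appendix A.2], and our label-setting scheme is Knuth's generalization of Dijkstra's algorithm [10]. Splitting a computation into pieces with small interfaces is familiar from the verification of pushdown systems [4, 13] and from triangulations of outer k-planar graphs [6].

The closest structural results concern chords in a disk. Hickingbotham, Illingworth, Mohar and Wood [8] bound the treewidth of a circular drawing whose entire crossing graph excludes a clique minor. An, Oh and Xue [1] show that K_{q,q}-free outerstring graphs on n vertices have treewidth O(q log q log n). Our logarithmic bound is an analogue of theirs. Our hypotheses involve only the regions through a single arc, and our bounds do not depend on the length of the walk. Our reductions copy a truth assignment from block to block, as in [12], and one of them uses a pattern reminiscent of layered wheels [14].

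Section 2 fixes the model and states the main theorem. Section 3 contains the algorithm and the bounds on thickness. Section 4 proves the lower bounds.

## 2 Combinatorial Model

An instance I consists of a digraph D = (V, A), distinct nodes s and t, arc weights φ_a ≥ 0, a family 𝓡 ⊆ 2^A of *regions*, and a fee w_R(u, v) ≥ 0 for each R ∈ 𝓡 and u, v ∈ V. All numbers are rational, and |I| is the encoding length.

A *visit* of a walk P to R is a maximal block of consecutive arcs of P that belong to R. For a visit Q, we write tail(Q) and head(Q) for its first and last nodes.

**Definition 1.** The task is to find an (s, t)-walk P minimizing

$$c(P)=\sum_{a\in P}\varphi_a+\sum_{R\in\mathcal R}\ \sum_{\text{visits }Q\text{ of }P\text{ to }R} w_R(\mathrm{tail}(Q),\mathrm{head}(Q)),$$

where arcs are counted with multiplicity. The case w_R(u, v) = α_R d(u, v), for rates α_R and a distance function d, is **SPPCC/L/G**.

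Allowing walks matches the Two-Layer-Dijkstra Algorithm, which concatenates subpaths without testing for repeated nodes. It is also necessary: if simple paths are required in a digraph with cycles, two disjoint regions already make the problem NP-hard (Proposition 1). In acyclic digraphs the distinction disappears.

To *solve* an instance means to compute the optimal value and an optimal walk, or to report that no walk exists. Since walks may be long, the walk is returned as a straight-line program, that is, a list of concatenation instructions.

Our lower bounds use only *line instances*. These are instances of **SPPCC/L/G** in which D is acyclic, the regions cover A, all φ_a and α_R equal 1, and d(u, v) = |ξ(u) − ξ(v)| for integer coordinates ξ. Different nodes may share a coordinate.

**Definition 2.** For a ∈ A, let 𝓡(a) be the set of regions containing a. The *overlap graph* X_a has vertex set 𝓡(a), with R and S adjacent if R ⊄ S and S ⊄ R. For a class 𝒢 of graphs, a *𝒢-instance* is an instance with X_a ∈ 𝒢 for all a ∈ A.

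Subgraphs need not be induced. A *caterpillar* is a tree containing a path, the *spine*, such that all other vertices are leaves adjacent to it. Disjoint and laminar families have edgeless overlap graphs, so they exclude the caterpillar K_2. Families with at most N regions per arc exclude every caterpillar on N + 1 vertices.

**Example 1.** Let D be a path with arcs a_1, …, a_{2N+1}. Take the nested regions R_j = {a_j, …, a_{2N+1−j}} for 1 ≤ j ≤ N, together with S = {a_{N+1}, …, a_{2N+1}}. This family is not laminar, and a_{N+1} lies in N + 1 regions. However, every edge of an overlap graph is incident with S, so no overlap graph contains a path on four vertices. This remains true if each arc is replaced by an arbitrary digraph whose arcs inherit its regions.

ETH [9] asserts that for some η > 0, 3-SAT on n variables cannot be solved in time 2^{ηn} times a polynomial in the input size.

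**Theorem 1.** *Let 𝒢 be a class of graphs closed under taking subgraphs.*

**(a)** *If some caterpillar on f vertices is not in 𝒢, then 𝒢-instances can be solved in time |I|^{O(f)}.*

**(b)** *If 𝒢 contains all caterpillars and K_{q,q} ∉ 𝒢, then 𝒢-instances can be solved in time |I|^{O(q log |I|)}. Under ETH, they cannot be solved in time |I|^{o(log |I|)}.*

**(c)** *If 𝒢 contains K_{q,q} for every q, then the problem is NP-hard on 𝒢-instances.*

*Moreover, under ETH there is a δ > 0 such that, for all sufficiently large f and every caterpillar F on f vertices, the instances whose overlap graphs exclude F cannot be solved in time O(|I|^{δf}).*

*The upper bounds hold for arbitrary non-negative fees. They have absolute constants and are attained by one algorithm, which is not given 𝒢. The lower bounds hold for line instances.*

Every subgraph-closed class falls under exactly one of (a), (b) and (c).

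## 3 Algorithms

We first give an algorithm for all instances, and then bound its exponent under each of the two hypotheses.

### 3.1 Segment-Dijkstra Algorithm for arbitrary regions

The algorithm builds walks from shorter segments. For each segment it remembers only the visits that have exactly one end in that segment. A visit extending past both ends requires no memory, which is why deep nesting is harmless.

We begin by refining D so that regions are entered and left one at a time. Add two dummy arcs of weight zero that belong to no region: a_in from a new node to s, and a_out from t to another new node. Fix a linear order on 𝓡 in which R precedes S whenever R ⊊ S.

The *step graph* H has a node x_a with label Λ(x_a) = 𝓡(a) for every arc a, including the dummy arcs. We abbreviate the nodes of the dummy arcs by x_in and x_out. For every pair of arcs a, b with head(a) = tail(b) = v, we insert a directed path from x_a to x_b with new interior nodes. Its arcs successively do the following:

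1. *close at v* the regions of 𝓡(a) ∖ 𝓡(b), one per arc, in increasing order;
2. *open at v* the regions of 𝓡(b) ∖ 𝓡(a), one per arc, in decreasing order;
3. reach x_b by one further arc of weight φ_b, which opens and closes nothing.

All other arcs have weight zero. The labels of the interior nodes are defined by the rule that closing a region removes it from the label and opening a region adds it. The graph H has size polynomial in |I|, and the labels of adjacent nodes differ in at most one region.

Along a walk in H, the openings and closings of any given region alternate. The cost c(P) of such a walk is its total weight, plus w_R(u, v) for every opening of a region R at u whose next closing occurs within P, at v. By construction, the (s, t)-walks in D correspond bijectively to the (x_in, x_out)-walks in H, with equal costs.

**Lemma 1.** *Every label is a subset of 𝓡(a) for some arc a. If R ⊊ S, then every label containing R also contains S.*

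**Proof.** Consider a node on the path from x_a to x_b. Its label is either 𝓡(a) minus an initial segment of 𝓡(a) ∖ 𝓡(b), or 𝓡(b) minus an initial segment of 𝓡(b) ∖ 𝓡(a). By symmetry, assume the former.

If R is in the label, then a ∈ R ⊆ S, so S ∈ 𝓡(a). Had S been removed, we would have b ∉ S and hence b ∉ R. Since R precedes S, it would have been removed too. ∎

**Definition 3.** Let B be a nonempty node set of H that is connected when directions are ignored. Put

$$\Lambda(B)=\bigcap_{x\in B}\Lambda(x),\qquad \mathrm{th}(B)=\min_{x\in B}|\Lambda(x)\setminus\Lambda(B)|.$$

The *thickness* θ of the instance is the maximum of th(B) over all such B.

Thickness can be computed in polynomial time. Suppose that the smallest label in B has size j. Enlarge B to its component in the subgraph induced by {x : |Λ(x)| ≥ j}. The smallest label size stays j and Λ(B) can only shrink, so th(B) does not decrease. It therefore suffices to examine these components for 0 ≤ j ≤ |𝓡|.

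For a walk P in H with at least one arc, call an arc of P an *R-event* if it opens or closes R. Define

- In(P) as the set of pairs (R, v) such that the first R-event of P closes R at v;
- Out(P) as the set of pairs (R, u) such that the last R-event of P opens R at u.

The *signature* σ(P) consists of the first node of P, its last node, In(P) and Out(P).

**Lemma 2.** *Let P = P_1P_2. Call R* matched *if Out(P_1) contains a pair (R, u_R) and In(P_2) contains a pair (R, v_R). Then:*

- *In(P) consists of In(P_1) and the pairs of In(P_2) whose region is unmatched.*
- *Out(P) consists of Out(P_2) and the pairs of Out(P_1) whose region is unmatched.*
- *c(P) = c(P_1) + c(P_2) + Φ, where Φ is the sum of w_R(u_R, v_R) over all matched R.*

*In particular, σ(P) and Φ ≥ 0 are determined by σ(P_1) and σ(P_2).*

**Proof.** Suppose that both parts contain R-events. By alternation, the last one in P_1 is an opening if and only if the first one in P_2 is a closing. Thus a region occurring in In(P_2) is unmatched exactly when P_1 has no event for it. The symmetric statement holds for Out(P_1). This gives the first two assertions.

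The fees counted in c(P) but in neither part are those of an opening in P_1 whose next closing is in P_2. These are the fees of the matched regions. ∎

Call a signature, and any walk having it, *narrow* if its sets In and Out each have at most θ + 2 elements. Single arcs are narrow. So is every (x_in, x_out)-walk: the labels of its ends are empty, and hence so are both sets.

**Lemma 3.** *Every narrow walk with at least two arcs is the concatenation of two shorter narrow walks.*

**Proof.** Let P = (x_0, …, x_M) and B = {x_1, …, x_{M−1}}. Since B is connected, there is an index i with 1 ≤ i ≤ M − 1 and |Λ(x_i) ∖ Λ(B)| ≤ θ. Split P at this index into P_1 and P_2. By Lemma 2, In(P_1) ⊆ In(P) and Out(P_2) ⊆ Out(P).

A region occurring in Out(P_1) or In(P_2) belongs to Λ(x_i) and has an event in P. If it also belongs to Λ(B), that event must be the first or the last arc of P, because all other arcs have both ends in B. There are at most two such regions. Hence Out(P_1) and In(P_2) each have at most θ + 2 elements. ∎

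**Algorithm 1: Segment-Dijkstra**

1. Construct H and compute θ. Set 𝒮 ← ∅, and dist[σ] ← ∞ for all narrow σ.
2. For each arc e of H, if c(e) < dist[σ(e)], set dist[σ(e)] ← c(e) and store e with σ(e).
3. While some narrow signature outside 𝒮 has finite dist:
   - Choose such a signature σ with minimum dist, and add it to 𝒮.
   - For each τ ∈ 𝒮 and each (σ_1, σ_2) ∈ {(σ, τ), (τ, σ)} such that σ_1 ends at the node where σ_2 starts:
     - Compute the combined signature σ′ and the fee Φ by Lemma 2.
     - If σ′ is narrow, σ′ ∉ 𝒮, and dist[σ_1] + dist[σ_2] + Φ < dist[σ′], then assign this sum to dist[σ′] and store (σ_1, σ_2) with σ′.
4. Return the value and the walk stored for (x_in, x_out, ∅, ∅). If the value is ∞, report that no walk exists.

**Theorem 2.** *Algorithm 1 solves every instance, in time |I|^{O(θ+1)}.*

**Proof.** By Lemma 2, every finite value dist[σ] is the cost of a walk with signature σ. We prove by induction over the iterations that, for σ ∈ 𝒮, it is the minimum such cost.

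Consider a moment at which the loop condition is tested. Let μ be the minimum of dist outside 𝒮, with μ = ∞ if no finite value remains. We claim that every narrow walk P with σ(P) ∉ 𝒮 has c(P) ≥ μ.

Take a counterexample with the fewest arcs. By Step 2, it is not a single arc. Write P = P_1P_2 as in Lemma 3. Both parts cost at most c(P) < μ, so by minimality their signatures are in 𝒮. By induction, dist[σ(P_i)] ≤ c(P_i) for i = 1, 2. When the later of the two signatures entered 𝒮, Step 3 ensured that dist[σ(P)] ≤ c(P) < μ. This contradicts the definition of μ and proves the claim.

The claim shows that the next signature added to 𝒮 has the correct value. At termination μ = ∞, so the claim also shows that the signature of every narrow walk is in 𝒮. Hence the result is optimal. Each stored pair refers to signatures that entered 𝒮 earlier, so the pairs form a straight-line program.

The number of narrow signatures is at most

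$$Z=|V(H)|^2\,(|\mathcal R||V|+1)^{2\theta+4},$$

and the algorithm performs O(Z²) combinations. Each new value is the sum of two values from 𝒮 and at most θ + 2 fees. After clearing denominators, all values therefore have O(Z) + |I|^{O(1)} bits. The time bound follows. ∎

### 3.2 Polynomial time when a caterpillar is excluded

We now show that large thickness forces every small caterpillar to appear in some overlap graph.

Assume θ ≥ 1 and choose B with th(B) = θ. Traverse a spanning tree of B, ignoring directions. This gives a sequence x_0, …, x_M of nodes of B that contains all of B, has consecutive nodes adjacent, and satisfies M + 1 ≤ 2|V(H)|.

A *run* of a region R is a maximal integer interval [l, r] ⊆ [0, M] such that R ∈ Λ(x_i) for all i ∈ [l, r]. Runs of different regions are regarded as different. Two runs [l, r] and [l′, r′] *cross* if l < l′ ≤ r < r′, or if this holds with their roles exchanged. We use two facts.

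**(R1)** For 0 ≤ i < M, at most one run in total ends at i or starts at i + 1.

This holds because consecutive labels differ in at most one region.

**(R2)** For every index i there is an arc a such that the runs containing i belong to distinct regions of 𝓡(a), and crossing runs among them belong to regions adjacent in X_a.

To see this, choose a with Λ(x_i) ⊆ 𝓡(a). Suppose that runs [l, r] of R and [l′, r′] of S satisfy l < l′ ≤ r < r′. Then Λ(x_{l′−1}) contains R but not S, while Λ(x_{r+1}) contains S but not R. By Lemma 1, neither region contains the other.

A *window* is a nonempty integer interval W ⊆ [0, M]. It is *b-thick* if each of its indices lies in at least b runs that do not contain W. By the choice of B, the window [0, M] is θ-thick.

Let W = [y, z] be b-thick with b ≥ 1. We define two operations.

- A *right cut* considers the runs that contain y but not W, and selects the one with the largest right end r. Since r < z, this run is unique by (R1). The new window is [y, r].
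- A *left cut* considers the runs that contain z but not W, and selects the one with the smallest left end l. Since l > y, this run is unique by (R1). The new window is [l, z].

In either case, the selected run is the only run that contains the new window but not the old one. The new window is therefore (b − 1)-thick.

**Theorem 3.** *If F is a caterpillar on f ≤ θ vertices, then F is a subgraph of some overlap graph.*

**Proof.** Starting from [0, M], we may perform any sequence of f left and right cuts. Each selected run contains all later windows, but not the window to which its cut was applied. Thus the f selected runs are distinct, and all contain the final window.

We claim that each selected run crosses the run selected by the most recent cut of the opposite kind, if there is one. By symmetry, consider a right cut that is applied to [y, z] and selects J. Let K be the run selected by the most recent left cut. Right cuts preserve the left end of the window, so K starts at y, and y > 0. Also, K contains [y, z]. The run J ≠ K contains y, so by (R1) it starts before y. It ends in [y, z − 1]. Hence J and K cross.

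Let v_1, …, v_j be the spine of F. List the vertices of F in the order

v_1, the non-spine neighbors of v_1, v_2, the non-spine neighbors of v_2, …, v_j, the non-spine neighbors of v_j.

Color F properly with the two colors *left* and *right*. Every vertex other than v_1 is adjacent to the most recent vertex of the opposite color in this list. These adjacencies account for all f − 1 edges of F.

Perform the cuts prescribed by the colors in the list. This assigns distinct runs with a common index to the vertices of F, and adjacent vertices receive crossing runs. Now apply (R2). ∎

Theorems 2 and 3 prove Theorem 1(a). The following consequence gives explicit classes of instances.

**Corollary 1.** *Suppose that from each overlap graph one can delete at most h vertices so that the maximum degree becomes at most Δ. Then the instance can be solved in time |I|^{O((h+1)(Δ+1))}.*

**Proof.** No overlap graph contains h + 1 disjoint copies of the star K_{1,Δ+1}, since one copy would survive the deletion. Joining the centers of these stars by a path gives an excluded caterpillar on (h + 1)(Δ + 2) vertices. ∎

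For h = Δ = 0 we recover the disjoint and laminar cases of [2]. For Δ = 0, the corollary covers the union of an arbitrary laminar family with any family that has at most h regions per arc.

The result also extends the well-parenthesized case of forbidden pairs [11, 12]. Let v_1, …, v_n be a topological order of an acyclic digraph. For each k, form a graph on the forbidden pairs (v_i, v_j) with i ≤ k < j, joining (v_i, v_j) and (v_{i′}, v_{j′}) when i < i′ < j < j′.

**Corollary 2.** *If some caterpillar on f vertices is a subgraph of none of these graphs, then an (s, t)-path containing no forbidden pair can be found, if one exists, in time |I|^{O(f)}.*

**Proof.** Following [2, Theorem 4], associate with (v_i, v_j) the region of all arcs having both ends in {v_i, …, v_j}. Charge 1 for entering it at v_i and leaving it at v_j, and charge nothing otherwise. Merge equal regions by adding their fees, and set φ = 0. A path has cost zero exactly when it contains no forbidden pair.

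Nested pairs give nested regions. Hence the overlap graph of an arc leaving v_k is isomorphic to a subgraph of the graph defined for k, and Theorem 1(a) applies. ∎

### 3.3 Quasi-polynomial time when a biclique is excluded

We keep the runs and windows of Section 3.2.

**Theorem 4.** *If no overlap graph contains K_{q,q}, then θ < q log₂(4|V(H)|).*

**Proof.** We may assume θ ≥ 1. We show by induction on b that a b-thick window W = [y, z] has at least 2^{⌊b/q⌋} indices. This is trivial for b < q.

For b ≥ q, perform q right cuts. They select runs J_1, …, J_q that contain y and have right ends z > r_1 > … > r_q. Put r = r_q. The window W_1 = [y, r] is (b − q)-thick.

Now let W_2 = [r + 1, z], and let K be a run that contains W_2 but not W. Then K starts after y. By (R1) it does not start at r + 1, because J_q ends at r. So K starts in [y + 1, r] and ends at z or later. It therefore crosses all of J_1, …, J_q.

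All these runs contain r. By (R2), q such runs K would give a copy of K_{q,q} in an overlap graph. There are thus fewer than q of them, and W_2 is also (b − q)-thick. Since W_1 and W_2 are disjoint, the induction is complete.

For W = [0, M] we obtain 2^{⌊θ/q⌋} ≤ M + 1 ≤ 2|V(H)|, which gives the stated bound. ∎

Theorems 2 and 4 prove the upper bound in Theorem 1(b).

## 4 Complexity Analysis

All lower bounds in Theorem 1 come from one construction. Let ψ be a 3-CNF formula with n variables and m distinct nonempty clauses, so that m = O(n³). Divide the variables into N groups of g variables each, adding unused variables if necessary. We identify an assignment to a group with an integer in [0, 2^g − 1].

A *schedule* is a sequence i_1, …, i_M of groups, divided into m consecutive *rounds*, each of which contains every group. A *link* is a pair [l, r] of positions of two successive occurrences of the same group.

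For a position p, let Y_p be the graph on the links [l, r] with l ≤ p < r, in which [l, r] and [l′, r′] are adjacent when l < l′ < r < r′. It contains at most one link of each group.

**Lemma 4.** *From ψ and a schedule one can construct, in time (M2^g)^{O(1)}, a line instance whose optimal value is M + 1 if and only if ψ is satisfiable. Each of its overlap graphs consists of an isolated vertex and, possibly, one of the graphs Y_p.*

**Proof.** Associate the j-th clause with the j-th round. Let sat(p, ξ) be 1 if assigning ξ to group i_p makes a literal of the clause of p's round true, and 0 otherwise.

The digraph has layers V_0 = {s}, V_1, …, V_M, V_{M+1} = {t}. For 1 ≤ p ≤ M, the layer V_p consists of the triples (p, ξ, β) with 0 ≤ ξ < 2^g and β ∈ {0, 1}. If p is the last position of a round, we keep only the triples with β = 1.

There is an arc from u ∈ V_{p−1} to (p, ξ, β) ∈ V_p in the following cases:

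- p is the first position of its round, and β = sat(p, ξ);
- p is not the first position of its round, and β is the maximum of sat(p, ξ) and the last component of u.

Every node of V_M has an arc to t. The (s, t)-paths then correspond to the sequences (ξ_1, …, ξ_M) for which every round has a position p with sat(p, ξ_p) = 1. Such sequences exist, so there are arcs between any two consecutive layers.

Give (p, ξ, β) the coordinate ξ, and give s and t the coordinate 0. For each link [l, r], create a region consisting of all arcs from V_p to V_{p+1} with l ≤ p < r. Add A itself as a region.

Every (s, t)-path visits each region exactly once, and its cost is

$$M+1+\sum_{\text{links }[l,r]}|\xi_l-\xi_r|.$$

This equals M + 1 exactly when each group receives the same assignment at all of its occurrences. Since every round contains every group, such a path exists exactly when ψ is satisfiable.

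Inclusion between the regions of links is inclusion between their intervals. Hence an arc from V_p to V_{p+1}, with 1 ≤ p < M, has overlap graph Y_p together with the isolated vertex A. The remaining arcs lie only in A. ∎

**Theorem 5.** *The problem is NP-hard on line instances whose overlap graphs are bipartite. This holds even if 𝓡 is the union of two laminar families.*

**Proof.** Take g = 1 and N = n. Odd rounds list the groups in increasing order, and even rounds list them in decreasing order. Every link joins some round j to round j + 1.

Links with the same j are nested, and links whose values of j differ by at least two are disjoint. The parity of j therefore splits the links into two laminar families, and the region A can be added to either one. In particular, all overlap graphs are bipartite. Since M = nm, the reduction of Lemma 4 is polynomial. ∎

Every bipartite graph is a subgraph of some K_{q,q}, so this proves Theorem 1(c).

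**Theorem 6.** *Under ETH, line instances whose overlap graphs are subgraphs of caterpillars cannot be solved in time |I|^{o(log |I|)}.*

**Proof.** Take N = g = ⌈√n⌉ ≥ 2, and number the groups 0, …, N − 1. For an integer p, let i_p be the largest ℓ ≤ N − 1 such that 2^ℓ divides p. Use the schedule i_1, …, i_M with M = m2^{N−1}, divided into rounds of length 2^{N−1}. The 2^ℓ-th position of a round belongs to group ℓ, so each round contains every group.

Fix p. For 0 ≤ ℓ ≤ N − 2, let z_ℓ be the unique multiple of 2^{ℓ+1} with

$$z_\ell-2^\ell\le p<z_\ell+2^\ell,$$

and put π(ℓ) = i_{z_ℓ}. Then π(ℓ) > ℓ. Let T be the tree on {0, …, N − 1} with edges {ℓ, π(ℓ)}.

We first show that Y_p is a subgraph of T, identifying each link with its group. If Y_p has a link of group ℓ ≤ N − 2, that link is [z_ℓ − 2^ℓ, z_ℓ + 2^ℓ]. Suppose it is adjacent to a link of a group ℓ′ > ℓ. Then one end of the latter link lies strictly inside the former. This end is a multiple of 2^{ℓ+1}, so it equals z_ℓ. Hence ℓ′ = π(ℓ).

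Next we show that T is a caterpillar. For 1 ≤ ℓ ≤ N − 2, the numbers z_{ℓ−1} and z_ℓ are multiples of 2^ℓ and differ by less than 2^ℓ + 2^{ℓ−1}. Thus z_{ℓ−1} is either z_ℓ or z_ℓ ± 2^ℓ, and consequently

$$\pi(\ell-1)\in\{\pi(\ell),\,\ell\}.$$

It follows that the sequence π(N − 2), π(N − 3), …, π(0), with repetitions removed, is a path in T starting at N − 1. A vertex ℓ outside this path is not a value of π, so its only neighbor is π(ℓ), which lies on the path. Thus T is a caterpillar.

The additional isolated vertex from Lemma 4 can be attached to the spine. Every overlap graph is therefore a subgraph of a caterpillar.

The instance has size 2^{O(√n)} and is constructed within the same time bound. An algorithm running in time |I|^{o(log |I|)} would decide ψ in time 2^{o(n)}, contrary to ETH. ∎

This completes the proof of Theorem 1(b). The last assertion of Theorem 1 follows from the next result.

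**Theorem 7.** *Under ETH there is a δ > 0 such that, for all sufficiently large f, line instances with fewer than f regions per arc cannot be solved in time O(|I|^{δf}).*

**Proof.** Fix f ≥ 4. Take N = f − 2 and g = ⌈n/N⌉, and let every round list each group once. Every arc then lies in at most N + 1 < f regions.

By Lemma 4, there is an absolute constant κ such that the size of the instance and the time to construct it are at most 2^{κn/(f−2)} times a polynomial in n. Let η be the constant in ETH, and put δ = η/(4κ).

Since f/(f − 2) ≤ 2, an algorithm with the stated running time would take at most 2^{ηn/2} times a polynomial on this instance. For f ≥ 2 + 2κ/η, the construction obeys the same bound. This contradicts ETH. ∎

Finally, we justify the use of walks in Definition 1.

**Proposition 1.** *If solutions must be simple paths, then* **SPPCC/L/G** *is NP-hard even with two disjoint regions.*

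**Proof.** Given a digraph (V, E) and distinct nodes s_1, t_1, s_2, t_2, it is NP-complete to decide whether there are node-disjoint (s_1, t_1)- and (s_2, t_2)-paths [7]. We may assume that e = (t_1, s_2) is not in E, since such paths cannot use it.

Add e, and take the regions E and {e} with rates |V| + 1 and 1, respectively. Set φ = 1. Give s_2 and t_2 the coordinate 1 and all other nodes the coordinate 0, and let d be the distance between coordinates.

A simple (s_1, t_2)-path through e pays total fee 1 and costs at most |V|. A path avoiding e pays a fee of |V| + 1. Hence a simple path of cost at most |V| exists exactly when the two disjoint paths exist. ∎

## 5 Conclusions

For non-negative entry–exit fees and walks as solutions, we have classified all subgraph-closed restrictions on overlap graphs. The disjoint, laminar and bounded-overlap cases of [2] are all instances of one condition, the exclusion of a caterpillar. Under ETH, this condition characterizes the polynomial classes. Table 1 collects the results.

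**Table 1: Complexity for a subgraph-closed class 𝒢 of overlap graphs**

| Class 𝒢 | Running time of Algorithm 1 | Lower bound on line instances |
|---|---|---|
| Excludes a caterpillar F on f vertices | \|I\|^{O(f)} | Exponent Ω(f) under ETH, when 𝒢 consists of all graphs without F |
| Contains all caterpillars and excludes K_{q,q} | \|I\|^{O(q log \|I\|)} | No \|I\|^{o(log \|I\|)} algorithm under ETH |
| Contains all complete bipartite graphs | \|I\|^{O(θ+1)}, with θ unbounded | NP-hard |

We have not determined the best constants in the exponents, nor classified the classes that are closed only under induced subgraphs.

## References

[1] S. An, E. Oh, and J. Xue, *Sparse outerstring graphs have logarithmic treewidth*, arXiv:2406.17424, 2024.

[2] M. Blanco, R. Borndörfer, N. D. Hoàng, A. Kaier, T. Schlechte, and S. Schlobach, *The shortest path problem with crossing costs*, ZIB Report 16-70, 2016.

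[3] M. Blanco, R. Borndörfer, N. D. Hoàng, A. Kaier, P. Maristany de las Casas, T. Schlechte, and S. Schlobach, *Cost projection methods for the shortest path problem with crossing costs*, ATMOS 2017, OASIcs **59**, 15:1–15:14.

[4] A. Cyriac, P. Gastin, and K. Narayan Kumar, *MSO decidability of multi-pushdown systems via split-width*, CONCUR 2012.

[5] N. Dehouche, *Concave run budgets and restart width*, arXiv:2611.31310, 2026.

[6] O. Firman, G. Gutowski, M. Kryven, Y. Okada, and A. Wolff, *Bounding the treewidth of outer k-planar graphs via triangulations*, arXiv:2408.04264, 2024.

[7] S. Fortune, J. Hopcroft, and J. Wyllie, *The directed subgraph homeomorphism problem*, Theoretical Computer Science **10** (1980), 111–121.

[8] R. Hickingbotham, F. Illingworth, B. Mohar, and D. R. Wood, *Treewidth, circle graphs and circular drawings*, arXiv:2212.11436, 2022.

[9] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, Journal of Computer and System Sciences **62** (2001), 367–375.

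[10] D. E. Knuth, *A generalization of Dijkstra's algorithm*, Information Processing Letters **6** (1977), 1–5.

[11] P. Kolman and O. Pangrác, *On the complexity of paths avoiding forbidden pairs*, Discrete Applied Mathematics **157** (2009), 2871–2876.

[12] J. Kováč, *Complexity of the path avoiding forbidden pairs problem revisited*, arXiv:1111.3996, 2011.

[13] P. Madhusudan and G. Parlato, *The tree width of auxiliary storage*, POPL 2011.

[14] N. L. D. Sintiari and N. Trotignon, *(Theta, triangle)-free and (even hole, K₄)-free graphs. Part 1: Layered wheels*, Journal of Graph Theory **97** (2021), 475–509.
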